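# A Short Proof of the Stability of Convolutional Learning on Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks on a simplicial complex process signals through its Hodge Laplacians and incidence matrices, which are seldom known exactly. The main quantitative theorem of Yang, Leus and Isufi bounds the change in the outputs when these operators undergo relative perturbations. Its proof expands every power of the perturbed Laplacians and discards the higher-order terms. We replace this computation by one exact identity between two eigenbases, and use nothing beyond the spectral theorem and elementary norm inequalities. The argument recovers the bound with a first-order constant that is never larger, and shows that the eigenvector misalignment can be dropped from it. It also gives the stated inequality with no remainder, for small perturbations of complexes with at least two simplices of each order. We take two hypotheses in the form in which the original proof uses them. Under their weaker printed wording the inequality is false, and we prove a corrected bound for that case as well.

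## 1 Introduction

Data on nodes, edges and triangles can be processed jointly by the *simplicial complex convolutional neural network* (SCCNN) of Yang et al. (2025). The weights of the underlying simplicial complex (SC) are usually estimated, so it matters how errors in them reach the output. Theorem 24 of that paper answers this question at every simplicial order and depth.

Its proof follows the graph argument of Gama et al. (2020). It expands the filter to first order, splits the perturbation along the Laplacian eigenvectors, sums the resulting geometric series and bounds the pieces separately. Together with the recursion over layers, this occupies Eqs. (39)–(82) of Yang et al. (2025).

The expansion can be avoided. If $\hat A=A+EA+AE$, then

$$\hat A-A=EA+\hat AE+(A-\hat A)E. \tag{1}$$

Place (1) between an eigenvector of $\hat A$ on the left and one of $A$ on the right. The first two terms produce the *sum* of the two eigenvalues, which is exactly the weight that an integral Lipschitz filter absorbs. The third term is already quadratic in $E$.

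**Contributions**

- In Section 3 we state the stability theorem in a slightly stronger form. Its complete proof, in Appendix A, consists of one lemma built on (1) and one induction over the layers.
- In Section 4 we show that the original bound fails under the literal wording of two of its hypotheses, and we give the bound that holds under that wording.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for entrywise inequality. An $n\times n$ matrix satisfies $\|F\|\le\|F\|_F\le\sqrt n\,\|F\|$.

### 2.1 Simplicial complexes and Hodge Laplacians

Consider a weighted SC of order $K$ with $n_k$ simplices of order $k$. Its weighted incidence matrices satisfy $B_kB_{k+1}=0$. The lower and upper Laplacians, in symmetric form, are

$$L_{k,\mathrm d}=B_k^\top B_k,\qquad L_{k,\mathrm u}=B_{k+1}B_{k+1}^\top .$$

They are positive semidefinite and their product is zero, so they share an orthonormal eigenbasis $U_k$. The symbol $*$ stands for $\mathrm d$ or $\mathrm u$. Terms indexed by $(0,\mathrm d)$ or $(K,\mathrm u)$ are omitted.

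### 2.2 Simplicial complex CNNs

For $l=1,\dots,N$, layer $l$ of an SCCNN computes

$$x_k^l=\sigma\big(H^l_{k,\mathrm d}R_{k,\mathrm d}\,x^{l-1}_{k-1}+H^l_k\,x^{l-1}_k+H^l_{k,\mathrm u}R_{k,\mathrm u}\,x^{l-1}_{k+1}\big)\in\mathbb R^{n_k}. \tag{2}$$

Here $\sigma$ acts entrywise, and $R_{k,*}$ carries signals from the adjacent order to order $k$. The simplicial convolutional filters (SCFs) are

$$H_k^l=f^l_{k,\mathrm d}(L_{k,\mathrm d})+f^l_{k,\mathrm u}(L_{k,\mathrm u}),\qquad H^l_{k,*}=h^l_{k,*}(L_{k,*})$$

for real polynomials $f^l_{k,*}$ and $h^l_{k,*}$. All of them are diagonal in the basis $U_k$. Dropping indices, the eigenvalues of $H_k$ are values of the *frequency responses* $f_{\mathrm d}+f_{\mathrm u}(0)$ and $f_{\mathrm u}+f_{\mathrm d}(0)$. The response of $H_{k,*}$ is $h_*$.

*Remark 1 (Hodge-awareness).* The structural Theorem 14 of Yang et al. (2025) can be read off from this description. On $\operatorname{im}B_k^\top$ we have $L_{k,\mathrm u}=0$, so $H_k$ and $H_{k,\mathrm d}$ act there as polynomials in $L_{k,\mathrm d}$. They therefore preserve this space, and the nonconstant coefficients of $f_{\mathrm u}$ have no effect on it. The symmetric statement holds on $\operatorname{im}B_{k+1}$, and $H_k$ is a scalar on the common kernel of the two Laplacians. Interpolation at $0$ and at the $\nu$ distinct nonzero eigenvalues of $L_{k,*}$ realizes any function of $L_{k,*}$ with degree at most $\nu$.

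## 3 How far can a perturbation move the output?

**Definition 2** (Relative perturbation). The perturbed network has the same polynomials and inputs, and uses

$$\hat L_{k,*}=L_{k,*}+E_{k,*}L_{k,*}+L_{k,*}E_{k,*},\qquad \hat R_{k,*}=R_{k,*}+J_{k,*}R_{k,*}.$$

Its outputs are $\hat x^l_k$. As in the original proof, $E_{k,*}$ is symmetric, with an orthonormal eigenbasis $V_{k,*}$. The *misalignment* is $\delta_{k,*}=(\|V_{k,*}-U_k\|+1)^2-1\le 8$.

**Definition 3** (Integral Lipschitz; Gama et al., 2020). For a polynomial $h$, let $p$ be the polynomial with $h(\mu)-h(\lambda)=(\mu-\lambda)\,p(\lambda,\mu)$. We call $h$ *$c$-integral Lipschitz on $[0,\rho]$* if

$$|(\lambda+\mu)\,p(\lambda,\mu)|\le 2c\qquad\text{for all }\lambda,\mu\in[0,\rho].$$

Adding a constant to $h$ does not affect this property.

**Assumption 4.** *We have $\|E_{k,*}\|\le\epsilon_{k,*}$ and $\|J_{k,*}\|\le\xi_{k,*}$. The largest of these bounds, denoted $\eta$, is at most $1$.*

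**Assumption 5.** *The frequency responses are bounded by $1$ in absolute value, so every unperturbed SCF has norm at most $1$. The polynomials $f^l_{k,*}$ and $h^l_{k,*}$ are $c_{k,*}$-integral Lipschitz on $[0,\|L_{k,*}\|]$.*

**Assumption 6.** *We have $\|R_{k,*}\|\le r_{k,*}$ and $\|x_k^0\|\le\beta_k$.*

**Assumption 7.** *The nonlinearity is $c_\sigma$-Lipschitz and $\sigma(0)=0$.*

Put $\beta=(\beta_0,\dots,\beta_K)^\top$ and $\hat r_{k,*}=r_{k,*}(1+\xi_{k,*})$. Given numbers $\Delta_{k,*}\ge0$, put $e_{k,*}=c_{k,*}\Delta_{k,*}\epsilon_{k,*}$ and define three tridiagonal matrices by their $k$-th rows:

| | column $k-1$ | column $k$ | column $k+1$ |
|---|---|---|---|
| $Z$ | $r_{k,\mathrm d}$ | $1$ | $r_{k,\mathrm u}$ |
| $\hat Z$ | $\hat r_{k,\mathrm d}$ | $1$ | $\hat r_{k,\mathrm u}$ |
| $T$ | $r_{k,\mathrm d}(\xi_{k,\mathrm d}+e_{k,\mathrm d})$ | $e_{k,\mathrm d}+e_{k,\mathrm u}$ | $r_{k,\mathrm u}(\xi_{k,\mathrm u}+e_{k,\mathrm u})$ |

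Finally, let

$$d(\Delta)=c_\sigma^N\sum_{l=1}^N\hat Z^{\,l-1}\,T\,Z^{N-l}\beta. \tag{3}$$

The bound stated by Yang et al. (2025, Theorem 24) is $d(\Delta^\circ)$, with $\Delta^\circ_{k,*}=2(1+\delta_{k,*})\sqrt{n_k}$. Their appendix derives it with the smaller constant $2(1+\delta_{k,*}\sqrt{n_k})$, and drops the second-order terms after Eq. (67). The following theorem covers both constants.

**Theorem 8.** *Let Assumptions 4–7 hold, and put $m_{k,*}=\min\{\sqrt{n_k},\,1+\delta_{k,*}\sqrt{n_k}\}$. There is a constant $\Gamma\ge0$, independent of the perturbations and the inputs, such that for all $k$*

$$\|\hat x_k^N-x_k^N\|\le[d(\Delta)]_k\qquad\text{with}\qquad\Delta_{k,*}=2(1+\Gamma\eta)\,m_{k,*}. \tag{4}$$

*In particular:*

*(a) We have $\|\hat x_k^N-x_k^N\|\le[d(\Delta^\circ)]_k+O(\eta^2)$. The same holds with $\Delta^\circ_{k,*}$ replaced by $2(1+\delta_{k,*}\sqrt{n_k})$ or by $2\sqrt{n_k}$.*

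*(b) If every $n_k\ge2$ and $\Gamma\eta\le\frac14$, then $\|\hat x_k^N-x_k^N\|\le[d(\Delta^\circ)]_k$, with no remainder.*

The proof is in Appendix A. Part (a) contains the theorem in the sense in which it was originally proved, and its last variant does not involve the misalignment. Part (b) is the inequality exactly as it was stated. Neither part assumes a bound on the norms of the perturbed SCFs.

## 4 Can the hypotheses be weakened?

Our hypotheses differ in two places from the printed wording of Yang et al. (2025).

- Their Definition 18 asks only for $|\lambda h'(\lambda)|\le c$, which is the case $\lambda=\mu$ of Definition 3. Their proof uses the two-point condition when it bounds the entries of Eq. (54), between Eqs. (62) and (63).
- Their Assumption 22 allows $\sigma(0)\ne0$. Their Eq. (78) uses $\sigma(0)=0$.

Under the printed wording the following holds; the proof is in Appendix B.

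**Proposition 9.** *Theorem 8 remains true under either or both of these changes.*

*(i) Each response $h$ is only assumed to satisfy $|h|\le1$ and $|\lambda h'(\lambda)|\le c_{k,*}$ on $[0,\|L_{k,*}\|]$, and $c_{k,*}$ is replaced by $c_{k,*}+1$ in the bound.*

*(ii) The value $\sigma(0)$ is arbitrary, $c_\sigma>0$, and $\beta_k$ is replaced by $\beta_k+|\sigma(0)|\sqrt{n_k}\sum_{j=1}^{N-1}c_\sigma^{-j}$ in the bound.*

In both cases some change to the bound is unavoidable, even to first order. The examples below use a single edge with $B_1=(-1,1)^\top/\sqrt2$. Then $L_{1,\mathrm d}=1$, and $L_{0,\mathrm u}$ has orthonormal eigenvectors $u_0,u_1$ with eigenvalues $0,1$. Filters, inputs and perturbations that are not mentioned are zero.

*Example 10 (The derivative condition is too weak).* Take $N=1$, $\sigma=\mathrm{id}$, $x_0^0=u_1$ and $H_0=h(L_{0,\mathrm u})$, where

$$h(\lambda)=\frac1{2s}\sum_{j=1}^\nu\frac{1-(1-\lambda)^j}{j},\qquad s=\sum_{j=1}^\nu\frac1j .$$

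Then $h(0)=0$, $h(1)=\frac12$ and $\lambda h'(\lambda)=(1-(1-\lambda)^\nu)/(2s)$. Hence $|h|\le1$ and $|\lambda h'|\le c:=1/s$ on a neighborhood of $[0,1]$.

Let $E_{0,\mathrm u}=\epsilon(u_0u_1^\top+u_1u_0^\top)$. In the basis $u_0,u_1$, the perturbed Laplacian is $\left(\begin{smallmatrix}0&\epsilon\\ \epsilon&1\end{smallmatrix}\right)$. Each of its positive powers has off-diagonal entry $\epsilon+O(\epsilon^2)$, so

$$u_0^\top(\hat x_0^1-x_0^1)=(h(1)-h(0))\,\epsilon+O(\epsilon^2)=\epsilon/2+O(\epsilon^2).$$

However, $[d(\Delta^\circ)]_0\le18\sqrt2\,\epsilon/s$, which is below $\epsilon/4$ for a sufficiently large fixed $\nu$.

*Example 11 (The sigmoid).* Take $N=2$, the sigmoid $\sigma$ and zero inputs, so that $d(\Delta^\circ)=0$. Let $H^2_{0,\mathrm u}=I$, $R_{0,\mathrm u}=B_1$ and $J_{0,\mathrm u}=\xi I$. Both networks have edge signal $\frac12$ after the first layer. Their node outputs are $\sigma(B_1/2)$ and $\sigma((1+\xi)B_1/2)$, which differ at first order in $\xi$.

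*Example 12 (Part (b) needs $n_k\ge2$).* Take $N=1$, $\sigma=\mathrm{id}$, $x_1^0=1$ and $H_1=h(L_{1,\mathrm d})$ with $h(\lambda)=\lambda-\lambda^2/4$. This $h$ is $\frac12$-integral Lipschitz on $[0,1]$. For $E_{1,\mathrm d}=-\epsilon$ and $V_{1,\mathrm d}=U_1=1$ we get $[d(\Delta^\circ)]_1=\epsilon$, whereas $h(1)-h(1-2\epsilon)=\epsilon+\epsilon^2$.

## 5 Related Works, Discussions and Conclusion

**Related works** The relative perturbation model, Definition 3 and the first-order filter constant $2c(1+\delta\sqrt n)$ are due to Gama et al. (2020). So is the idea of comparing $E$ with a matrix that commutes with the Laplacian, which we reuse to obtain that constant. Parada-Mayorga & Ribeiro (2021) develop a more general first-order theory through Fréchet derivatives. The recursion over simplicial orders with tridiagonal matrices is due to Yang et al. (2025), and our Step II is a compact form of it.

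More recently, Schmidt & Mateos (2026) apply the first-order bound to filter design, and distinguish the two-point constant from $\max|\lambda h'|$. Jebali et al. (2026) prove stability of recurrent simplicial models by bounding the polynomial terms one at a time, which gives constants that depend on the filter coefficients.

Comparing functions of two matrices through their two eigenbases is classical. It is the finite-dimensional form of the double operator integrals of Daleckii–Krein and Birman–Solomyak. It yields $\|h(Y)-h(X)\|_F\le\operatorname{Lip}(h)\|Y-X\|_F$ for symmetric $X,Y$ (Kittaneh, 1985; see also Wihler, 2009), which Koke (2023) applies to graph networks. Writing a perturbation with one matrix on each side is also familiar from relative perturbation theory (Li, 1998).

**Discussions** The classical inequality alone does not give Theorem 8, because it has $\rho\max|h'|$ in place of $c$. For $h(\lambda)=1-(1-\lambda)^\nu$ on $[0,1]$ that quantity equals $\nu$, while Appendix B allows $c=2$. Our contribution is to combine the two eigenbases with (1), which confines the ordinary Lipschitz constant to the second-order term. We are not aware of an earlier proof of the integral Lipschitz bound along these lines. The threshold in part (b) does depend on the filters, the depth and the complex.

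**Conclusion** The stability of SCCNNs follows from one exact identity and one induction. Because nothing is discarded along the way, the same proof controls the remainder.

## A Proofs for Section 3

### A.1 Step I: A single filter

**Lemma 13.** *Let $h$ be $c$-integral Lipschitz on $[0,\rho]$. There is $\gamma=\gamma(h,c,\rho)\ge0$ with the following property. Let $0\le\epsilon\le1$, and let $A,X,Y$ be symmetric matrices of any common size, with the spectrum of $A$ in $[0,\rho]$ and $\|X-A\|,\|Y-A\|\le2\rho\epsilon$. If $Y-X=FA+AF$, then*

$$\|h(Y)-h(X)\|_F\le2c(1+\gamma\epsilon)\|F\|_F .$$

*Proof.* If $c=0$, then $h$ is constant or $\rho=0$, and the left side vanishes. Otherwise put $g=(\lambda+\mu)p$, and let $M$ bound $|p|$, $|\partial_\lambda g|$ and $|\partial_\mu g|$ on $[-2\rho,3\rho]^2$. As in (1), write

$$Y-X=FX+YF+D,\qquad D=F(A-X)+(A-Y)F,$$

so that $\|D\|_F\le4\rho\epsilon\|F\|_F$. If $Xu=\lambda u$ and $Yv=\mu v$, then $v^\top(Y-X)u=(\mu-\lambda)v^\top u$, and therefore

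$$v^\top\big(h(Y)-h(X)\big)u=p(\lambda,\mu)\,v^\top(Y-X)u=g(\lambda,\mu)\,v^\top Fu+p(\lambda,\mu)\,v^\top Du. \tag{5}$$

Both $\lambda$ and $\mu$ lie within $2\rho\epsilon$ of $[0,\rho]$, so $|g(\lambda,\mu)|\le2c+4\rho\epsilon M$. Take the $\ell_2$ norm of (5) as $u$ and $v$ run over orthonormal eigenbases of $X$ and $Y$. By orthogonal invariance of the Frobenius norm,

$$\|h(Y)-h(X)\|_F\le(2c+4\rho\epsilon M)\|F\|_F+M\|D\|_F\le(2c+8\rho\epsilon M)\|F\|_F .$$

Take $\gamma=4\rho M/c$. ∎

Now let $A=U\Lambda U^\top$ be one of the Laplacians, of size $n$ and norm $\rho$. Let $\hat A=A+EA+AE$ with $\|E\|\le\epsilon$. The lemma with $(X,Y,F)=(A,\hat A,E)$ gives

$$\|h(\hat A)-h(A)\|\le2c(1+\gamma\epsilon)\,\epsilon\sqrt n. \tag{6}$$

This already suffices for the first-order bound with $\Delta^\circ$.

For the other constant, write $E=VQV^\top$ with $Q=\operatorname{diag}(q_i)$, and put

$$E_0=UQU^\top,\qquad A_0=A+E_0A+AE_0=U(I+2Q)\Lambda U^\top .$$

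The matrices $A$ and $A_0$ are diagonal in the same basis. The $1\times1$ case of the lemma, applied to each diagonal entry with $F=q_i$, gives $\|h(A_0)-h(A)\|\le2c(1+\gamma\epsilon)\epsilon$. Next, $E-E_0=(V-U)QV^\top+UQ(V-U)^\top$ has norm at most $2\|V-U\|\epsilon\le\delta\epsilon$. Applying the lemma with $(X,Y,F)=(A_0,\hat A,E-E_0)$ and adding the two estimates, we get

$$\|h(\hat A)-h(A)\|\le2c(1+\gamma\epsilon)\,\epsilon\,(1+\delta\sqrt n). \tag{7}$$

### A.2 Step II: The network

*Proof of Theorem 8.* Let $\gamma$ be the largest constant of Lemma 13 over the polynomials of the network, and put $\tau_{k,*}=2c_{k,*}(1+\gamma\eta)\,m_{k,*}\epsilon_{k,*}$. By (6) and (7),

$$\|\hat H^l_{k,*}-H^l_{k,*}\|\le\tau_{k,*},\qquad\|\hat H^l_k-H^l_k\|\le\tau_{k,\mathrm d}+\tau_{k,\mathrm u}.$$

Let $S$ be tridiagonal with $k$-th row $(\tau_{k,\mathrm d}\hat r_{k,\mathrm d},\ \tau_{k,\mathrm d}+\tau_{k,\mathrm u},\ \tau_{k,\mathrm u}\hat r_{k,\mathrm u})$, and put $G=\hat Z+S$.

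**1. Induction over layers.** Stack the simplicial orders and write (2) as $x^l=\sigma(W^lx^{l-1})$, with $W^l$ block tridiagonal. Let $|\cdot|$ denote the vector or matrix of block norms. Using $\hat H\hat R-HR=HJR+(\hat H-H)\hat R$ for the off-diagonal blocks, we have

$$|W^l|\preceq Z,\qquad|\hat W^l-W^l|\preceq G-Z,\qquad\text{hence}\qquad|\hat W^l|\preceq G .$$

Since $\sigma(0)=0$, the first inequality gives $|x^l|\preceq c_\sigma^lZ^l\beta$. The other two give

$$|\hat x^l-x^l|\preceq c_\sigma G\,|\hat x^{l-1}-x^{l-1}|+c_\sigma(G-Z)\,|x^{l-1}| .$$

As $G(G^{l-1}-Z^{l-1})+(G-Z)Z^{l-1}=G^l-Z^l$, induction from $\hat x^0=x^0$ yields

$$|\hat x^N-x^N|\preceq c_\sigma^N\,(G^N-Z^N)\,\beta. \tag{8}$$

**2. Comparison with (3).** Put $\omega=(1+\eta)(1+2\max\tau_{k,*})$, so that $G\preceq\omega Z$. Telescoping $\hat Z^N-Z^N$ and $G^N-\hat Z^N$, and adding, gives

$$G^N-Z^N=\sum_{l=1}^N\hat Z^{\,l-1}\big((\hat Z-Z)Z^{N-l}+SG^{N-l}\big)\preceq\sum_{l=1}^N\hat Z^{\,l-1}\big(\hat Z-Z+\omega^{N-1}S\big)Z^{N-l}.$$

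Because $\hat r_{k,*}\le\omega r_{k,*}$, the middle factor on the right is entrywise at most the matrix $T$ for

$$\Delta_{k,*}=2\theta m_{k,*},\qquad\theta=(1+\gamma\eta)\,\omega^N .$$

Since $\tau_{k,*}\le2c_{k,*}(1+\gamma)\sqrt{n_k}\,\eta$, the number $\theta$ is bounded by a fixed polynomial in $\eta$ with constant term $1$. Hence $\theta\le1+\Gamma\eta$ for some constant $\Gamma$ and all $\eta\le1$. With (8), this proves (4).

**3. Parts (a) and (b).** Each constant in (a) is at least $2m_{k,*}$, so the right side of (4) is at most $1+\Gamma\eta$ times the corresponding $[d]_k$. As $[d]_k=O(\eta)$, part (a) follows. For $n\ge2$,

$$(1+\delta)\sqrt n=(1+\delta\sqrt n)+\big(1-\tfrac1{\sqrt n}\big)\sqrt n\ \ge\ \tfrac54\min\{\sqrt n,\,1+\delta\sqrt n\}.$$

Thus $2(1+\Gamma\eta)m_{k,*}\le\Delta^\circ_{k,*}$ when $\Gamma\eta\le\frac14$, which is part (b). ∎

## B Proofs for Section 4

*Proof of Proposition 9.* (i) Suppose $|h|\le1$ and $|\lambda h'(\lambda)|\le c$ on $[0,\rho]$. For $0\le\lambda\le\mu\le\rho$, the mean value theorem gives $p(\lambda,\mu)=h'(t)$ for some $t\in[\lambda,\mu]$. Writing $\lambda+\mu=(\mu-\lambda)+2\lambda$, we obtain

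$$|(\lambda+\mu)\,p(\lambda,\mu)|\le|h(\mu)-h(\lambda)|+2t\,|h'(t)|\le2(1+c).$$

So Assumption 5 holds with $c+1$ in place of $c$.

(ii) The condition $\sigma(0)=0$ was used only to get $|x^l|\preceq(c_\sigma Z)^l\beta$ for $l<N$. In general $|x^l|\preceq c_\sigma Z|x^{l-1}|+z$, where $z_k=|\sigma(0)|\sqrt{n_k}$. Since $I\preceq Z$, induction gives

$$|x^l|\preceq(c_\sigma Z)^l\Big(\beta+z\sum_{j=1}^lc_\sigma^{-j}\Big).$$

The proof of Theorem 8 therefore applies with the enlarged $\beta$. ∎
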